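# Redundancy Management for On-Time Service in Edge Computing Systems: Limits of Adaptive Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replication protects a job from stragglers but takes workers from other jobs. We study how rarely an edge system can miss a deadline $d$, over all adaptive replication policies. We assume Poisson arrivals of rate $\lambda\ge1$, i.i.d. replica service times, and free cancellation.

Suppose first that the service time has a minimum $\Delta>0$ and can exceed $d$, as for shifted exponential and Pareto laws, and that $r\Delta<d<(r+1)\Delta$ for an integer $r\ge1$. For all $\lambda$ and all $\varepsilon\le1/e$, we find the number of workers needed for miss probability $\varepsilon$, up to a factor that depends only on the service law and $d$. For fixed $\lambda$, the best miss probability with $N$ workers is $\exp(-\Theta(N^{r/(r+1)}(\log N)^{1/(r+1)}))$. For atomless laws, as $\varepsilon\to0$ with $\log(1/\varepsilon)\le\sqrt\lambda$, the number of workers is asymptotically an explicit constant times $\lambda$ times the $r$-fold logarithm of $1/\varepsilon$. Fixed replication groups never improve on the order for $r=1$.

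For Weibull and gamma laws of shape $a\ge1$, which have no positive minimum, the best exponent at fixed $\lambda$ is asymptotically an explicit constant times $N/(\log N)^{a-1}$.

## I. Introduction

Edge nodes serve applications, such as vehicle control and patient monitoring, in which a late answer has no value. A node has a limited number of workers, any of which may straggle, and the cloud is often too far away to rescue a job. Running several replicas protects a job, but leaves fewer workers for the jobs that come next.

Peng and Soljanin [1] studied this conflict for a node whose $N$ workers are split into fixed groups of size $m$, one group per job. For shifted exponential and Pareto service times, they found that the computing time is smallest at $m=N$, while blocking is smallest at $m=1$ or $m=2$. They combined the two metrics into the average system time. They showed that it tends to the minimum service time $\Delta$ when both the size and the number of groups grow.

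Two questions remain. An operator usually promises that all but a fraction $\varepsilon$ of the jobs meet a deadline $d$, and an average does not say how many workers this takes. Also, a controller need not use fixed groups. It can add, cancel and relaunch replicas as it learns which jobs are slow, and one wants to know how much this can gain.

We treat both questions together. The order of the answer is set by the fastest possible service times, and the heaviness of the straggler tail plays no part in it. A new replica can do nothing for $\Delta$ time units. Even a controller that acts continuously therefore has only $r=\lfloor d/\Delta\rfloor$ effective rounds in which to find the slow jobs and concentrate workers on them.

Earlier work identifies when full or no replication is best under aging or log-concavity conditions [2], [3]. Delayed replicas are used in practice [4], and their mean latency and cost are analyzed in [5], [6]. Badita, Parag and Aggarwal [7] allow several launch times, with separate servers for each job, and leave the analysis with random arrivals open. Deadline probabilities are computed for three specific strategies in [8], and balanced replication is shown to be optimal in a vehicular model with exponential service in [9]. The tail results of [10], [11] keep the system fixed and let the delay grow. We know of no earlier matching bounds, over all replication policies, on the workers that a deadline requires in a shared system with non-exponential service.

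The closest mathematical antecedents are in communication complexity. For $r$-round protocols on one batch of $k$ equality tests, Sağlam and Tardos [12] and Brody et al. [13] obtained the trade-off $k\log^{(r)}k$. Huang, Pettie, Zhang and Zhang [14] obtained $k^{1/r}\log(1/\varepsilon)$. The two extreme terms of our Theorem 1 are analogues of these bounds. Our converse borrows from [14] the idea of keeping a shrinking set of items unresolved in each round, and our growing replication factors parallel the growing hash lengths in these protocols. Our second algorithm adapts the fixed-share update of Herbster and Warmuth [15].

Our results, under the model and assumptions of Section II, are the following.

1. For service times with a positive minimum (Assumption A), we find the order of the optimal number of workers, uniformly in the load and the target (Theorem 1). A timer-based policy attains it. At fixed load, the best miss probability is a stretched exponential whose power jumps at each multiple of $\Delta$ (Corollary 1).
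2. For atomless service times in this class, we find the exact leading constant when $\varepsilon\to0$ and $\log(1/\varepsilon)\le\sqrt\lambda$ (Theorem 2).
3. For hazard rates that start like a nonnegative power of time (Assumption B), we find the exact asymptotic exponent of the best miss probability, provided that $\lambda$ is small compared with this exponent (Theorem 3).
4. Under Assumption A, as $\varepsilon\to0$, fixed groups lose an unbounded factor whenever $r\ge2$. For linear jobs, every replication policy loses an unbounded factor against coding across jobs (Lemmas 5 and 6).

Section II gives the model, and Section III states the problem and collects formulas. Section IV treats the number of workers and Section V the miss probability. Section VI compares redundancy schemes, and Section VII concludes.

## II. System Model

### A. System Architecture

As in [1], one controller manages $N$ workers. Each worker runs at most one replica at a time, and a job finishes when its first replica does. Until then we call the job *unfinished*, even if it is waiting or has been forwarded to the cloud.

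### B. Redundancy Policies

At any moment, a policy may launch a replica on an idle worker, cancel a replica at no cost, let a job wait, or forward it. A cancelled replica loses its progress. The policy may be randomized, know all parameters and use the whole history. It makes finitely many launches in bounded time.

The policy learns about a service time only by seeing whether the replica has finished. Given the history, the running replicas thus have independent service times, each conditioned to exceed its current age.

### C. Performance Metrics

The cloud time exceeds $d$, so a job *misses* its deadline exactly when it is unfinished at age $d$. The miss probability of a policy is
$$P_{\rm miss}=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of jobs that arrive in }[0,T]\text{ and miss}]}{\lambda T}.$$
It counts both blocking and straggling. Let $\varepsilon^*(N)$ be its infimum over all policies with $N$ workers. Let $N^*(\lambda,\varepsilon)$ be the least $N$ for which some policy has $P_{\rm miss}\le\varepsilon$.

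### D. Job Arrival and Service Time

The system starts empty, and jobs arrive as a Poisson process of rate $\lambda\ge1$. Any fixed rate can be brought into this range by changing the time unit. Replica service times are independent copies of a random variable $X>0$, independent of the arrivals. We write $H(t)=-\log\mathbb P(X>t)$, with natural logarithms throughout. We consider two classes.

**Assumption A.** The minimum $\Delta=\inf\{t:H(t)>0\}$ is positive, $H(d)<\infty$, and $r\Delta<d<(r+1)\Delta$ for an integer $r\ge1$.

This covers the shifted exponential and Pareto laws of [1], for every deadline $d>\Delta$ that is not a multiple of $\Delta$.

**Assumption B.** $X$ has a hazard rate $h$ that is bounded on bounded intervals, and $h(t)\sim ab\,t^{a-1}$ as $t\to0$, where $a\ge1$ and $b>0$.

This covers the Weibull law $H(t)=bt^a$. It also covers the gamma law of shape $a$ and rate $\mu$, for which $b=\mu^a/\Gamma(a+1)$.

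## III. Problem Statement and Formulas

### A. Problem Statement

We seek $N^*$ and $\varepsilon^*$, with the following notation.

| Symbol | Meaning |
|---|---|
| $L=\log(1/\varepsilon)\ge1$ | target exponent |
| $Q(\nu)=L/\log(1+L/\nu)$ | order of the upper $\varepsilon$-quantile of a count with mean $\nu$ |
| $k=Q(\lambda)$ | size of the bursts that the system must withstand |
| $\ell(x)=\log(e+x)$ | truncated logarithm |
| $\ell^{(i)},\ \log^{(i)}$ | $i$-fold iterates, equal to the identity for $i=0$ |

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the law of $X$. Table I lists special cases of Theorem 1 and Lemma 5.

**Table I. Order of the number of workers under Assumption A, as $\varepsilon\to0$**

| Regime | Fixed groups (lower bound) | Best policy |
|---|---|---|
| $\lambda$ fixed | $L^2/\log L$ | $L^{1+1/r}/(\log L)^{1/r}$ |
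| $\lambda^{1-1/r}\log\lambda\le L\le\lambda$ | $\lambda L$ | $\lambda^{1/r}L$ |
| $L\le\sqrt\lambda$ | $\lambda L$ | $\lambda\log^{(r-1)}L$ |

For upper bounds we follow a tagged job. By the Palm property of the Poisson process, the other jobs still arrive as a Poisson process of rate $\lambda$. For lower bounds we divide time into short windows and count the expected misses among the jobs that arrive in each window.

### B. Formulas for Rare Bursts

The function $Q$ is increasing. From $y/(1+y)\le\log(1+y)\le y$ and concavity,
$$\nu\le Q(\nu)\le\nu+L,\qquad Q(t\nu)\ge tQ(\nu)\quad(0<t\le1).\tag{1}$$

**Lemma 1.**

(a) If $Z$ is Poisson with mean at most $\tau\nu$, then $\mathbb P(Z\ge BQ(\nu))\le e^{-(B-\tau)L}$ for every $B>0$.

(b) Let $Z$ be Poisson or binomial with mean $\nu>0$, and let $0<z\le Q(\nu)/3$. In the binomial case, let $z$ be at most the number of trials. Then
$$\mathbb P(Z\ge z)\ge\tfrac18e^{-L}(1+L/\nu)^{-2}.$$

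*Proof.* Part (a) is Markov's inequality for $(1+L/\nu)^Z$, whose mean is at most $e^{\tau L}$.

For (b), suppose first that $\nu\ge L$. Then $Q(\nu)\le\nu/\log2$, so $z\le\nu/2$. Since $\mathbb EZ^2\le\nu^2+\nu\le2\nu^2$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge z)\ge1/8$.

If $\nu<L$, then $z\le L/2$, so $w=\lceil z\rceil\le L$. Split $Z$ into $w$ independent Poisson or binomial parts, each with mean at least $\nu/(2w)$. Each part is nonzero with probability at least
$$1-e^{-\nu/(2w)}\ge(1+2w/\nu)^{-1}\ge(1+L/\nu)^{-2}.$$
Raise this to the power $w\le Q(\nu)/3+1$. ∎

### C. Formulas for Replication Factors

Suppose that a job survives round $j-1$ with probability $e^{-x_{j-1}}$. Round $j$ must then be ready for about $Q(\lambda e^{-x_{j-1}})$ jobs. Dividing $n$ workers among them suggests the recursion
$$x_0=0,\qquad x_j=f(x_{j-1}),\qquad f(x)=\frac{n}{Q(\lambda e^{-x})}=\frac nL\log\Big(1+\frac{Le^x}{\lambda}\Big).\tag{2}$$
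The value $x_r$ increases continuously from $0$ to $\infty$ with $n$. Let $\Psi(\lambda,L)$ be the value of $n$ for which $x_r=L$. From now on $n=\Psi(\lambda,L)$ and $k_j=Q(\lambda e^{-x_{j-1}})$. Since $f$ is increasing,
$$0<x_1<\dots<x_r=L,\qquad k=k_1>\dots>k_r,\qquad k_jx_j=n.$$

**Lemma 2.** For $\lambda,L\ge1$:

(a) $x_1>1/e$, and $\max(\lambda/e,\,L/2)\le n\le kL$.

(b) $\Psi(\lambda,tL)\le t^2\Psi(\lambda,L)$ for $t\ge1$.

(c) $\Psi(\lambda,L)\asymp k\max_{1\le j\le r}\ell^{(r-j)}(w_j)$, where $w_j=L/k^{1-1/j}$.

*Proof.* (a) By (1), $f(x)\le x_1e^x$ for $x\ge0$. If $x_1\le1/e$, induction gives $x_j<1$ for all $j$, contrary to $x_r=L$. Hence $n=kx_1$ lies between $\lambda/e$ and $kL$. Also $L\le f(L)\le(n/L)\log(1+Le^L)\le2n$.

(b) The map $\tilde f$ with parameters $(t^2n,tL)$ satisfies $\tilde f(tx)\ge tf(x)$ for $x\ge0$. Its $r$-th iterate at $0$ is therefore at least $tL$.

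(c) We must show that $x_1\asymp\max_j\ell^{(r-j)}(w_j)$. Put $\theta=n/L=kx_1/L\ge1/2$, so that
$$w_j^{\,j}=L\,(x_1/\theta)^{j-1}.\tag{3}$$
We repeatedly use $\ell(Cy^j)\lesssim\ell(y)$ for constant $C$ and $j\le r$.

For $x\ge x_1$ we have $f(x)\le x_1+\theta x\le3\theta x$. Thus $L\le(3\theta)^{j-1}x_{r-j+1}$, and (3) gives $w_j\le3x_{r-j+1}$. For $i\ge1$ we also have $x_{i+1}\le x_ie^{x_i}$ and $x_i>1/e$, so $\ell(x_{i+1})\lesssim x_i$. Applying this $r-j$ times gives $\ell^{(r-j)}(w_j)\lesssim x_1$ for every $j$.

Conversely, call $i\in\{1,\dots,r-1\}$ *early* if $Le^{x_i/2}\le\lambda$, and *late* otherwise. The early indices come first. For early $i$, the bound $\log(1+y)\ge y/2$ on $[0,1]$ gives
$$x_{i+1}\ge f(x_i/2)\ge\frac{n\,e^{x_i/2}}{2\lambda}\ge\frac{e^{x_i/2}}{2e},$$
so $x_i\lesssim\ell(x_{i+1})$. For late $i$, (2) gives $x_{i+1}\ge\theta x_i/2$.

Let there be $j-1$ late indices. Then $L\ge(\theta/2)^{j-1}x_{r-j+1}$, and (3) gives
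$$x_1^{j-1}x_{r-j+1}\le2^{j-1}w_j^{\,j}.$$
If $j=r$, then $x_1\le2w_r$. Otherwise $x_{r-j+1}\lesssim w_j^{\,j}$, and the $r-j\ge1$ early indices give $x_1\lesssim\ell^{(r-j)}(w_j)$. ∎

## IV. Number of Workers

### A. All Loads and All Targets

The following policy has a wave length $\tau$ and replication factors $m_1,\dots,m_r$.

> **Algorithm 1: Wave Replication**
>
> For $j=1,\dots,r$, if a job at the edge is unfinished at age $(j-1)\tau$:
> 1. Cancel its replicas.
> 2. If $m_j$ workers are idle, launch $m_j$ new replicas. Otherwise forward the job.
>
> Release the job's workers when it finishes or reaches age $d$.

To show that no policy is much better, we use the fact that a controller cannot react faster than the minimum service time.

**Lemma 3.** Suppose that $\mathbb P(X>\sigma)=1$ and $H(D)<\infty$. At time $t$, consider a set of unfinished jobs of age at most $D-\sigma$, where job $i$ holds $m_i$ replicas. Given the history, there are independent events $G_i$ with probabilities at least $e^{-m_iH(D)}$ such that, on $G_i$, job $i$ is unfinished at time $t+\sigma$.

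*Proof.* Let $G_i$ be the event that none of these $m_i$ replicas would finish by $t+\sigma$ if left running. A replica of age $u$ has this property with probability $\mathbb P(X>u+\sigma\mid X>u)\ge\mathbb P(X>D)$. Replicas launched later cannot finish by $t+\sigma$. ∎

**Theorem 1.** Under Assumption A, for all $\lambda\ge1$ and $0<\varepsilon\le1/e$,
$$N^*(\lambda,\varepsilon)\asymp k\max_{1\le j\le r}\ell^{(r-j)}\!\Big(\frac{L}{k^{1-1/j}}\Big),\qquad k=\frac{L}{\log(1+L/\lambda)}.\tag{4}$$
Algorithm 1 attains this order with $\tau=d/r$ and $m_j=\lceil2x_j/H(\tau)\rceil$.

*Proof.* By Lemma 2(c), it suffices to prove that $N^*\asymp n$.

*Upper bound.* Since $\Delta<\tau\le d$, we have $0<H(\tau)<\infty$. Lemma 2(a) then gives $m_j\lesssim x_j$.

Run the algorithm also with unlimited workers, using the same arrivals and service times. There the jobs evolve independently. In the real system, each job holds either the same replicas as in the unlimited system or none.

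In the unlimited system, a job reaches wave $j$ with probability at most $e^{-x_{j-1}}$. At any fixed time, the number of untagged jobs in wave $j$ is therefore Poisson with mean at most $\tau\lambda e^{-x_{j-1}}$. Put $B=\tau+2+2\log r$. By Lemma 1(a), this number exceeds $Bk_j$ with probability at most $e^{-2L}/r^2$. Take
$$N=m_r+\Big\lceil B\sum_{j=1}^rm_jk_j\Big\rceil\lesssim L+n\lesssim n.$$
By a union bound over $r$ waves and $r$ launch times, the tagged job lacks workers with probability at most $e^{-2L}$. Its last wave fails with probability at most $e^{-2x_r}=e^{-2L}$. Hence $P_{\rm miss}\le2e^{-2L}\le\varepsilon$.

*Lower bound.* Choose a small $\eta\in(0,1]$ such that $D=d+\eta$ and $\sigma=D/(r+1)$ satisfy $\eta\le\sigma<\Delta$ and $H(D)<\infty$. This is possible because $H$ is right-continuous. Put $q_1=\eta/3$, $q_{j+1}=q_j/18$ and $c_0=q_r/(4H(D))$. We claim that there is a constant $C_0\ge1$ such that, for every policy and all $\lambda,L\ge1$,
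$$N\le c_0\Psi(\lambda,L)\quad\Longrightarrow\quad P_{\rm miss}\ge e^{-C_0L}.\tag{5}$$

Fix an arrival window of length $\eta$ and measure time from its start. Let $U_j$ be the number of its jobs that are unfinished at time $j\sigma$. All jobs counted by $U_{r+1}$ have missed. Since $\eta\le\sigma<\Delta$, the count $U_1$ is Poisson with mean $\lambda\eta$. By (1) and Lemma 1(b),
$$\mathbb P(U_1\ge q_1k_1)\ge e^{-O(L)}.$$

Now let $1\le j\le r$, and condition on a history up to time $j\sigma$ with $U_j\ge q_jk_j$. At least half of these $U_j$ jobs hold at most $2N/U_j$ replicas, and
$$\frac{2N}{U_j}\le\frac{2c_0n}{q_jk_j}\le\frac{x_j}{2H(D)}.$$
By Lemma 3, $U_{j+1}$ stochastically dominates a binomial variable with $\lceil q_jk_j/2\rceil$ trials and success probability $e^{-x_j/2}$. Using $x\le e^{x/2}$ and $n\ge\lambda/e$, we bound its mean $\nu$ by
$$\nu\ge\frac{q_j}{2}\,\frac{n}{x_j}\,e^{-x_j/2}\ge\frac{q_j}{6}\,\lambda e^{-x_j}\gtrsim\lambda e^{-L}.\tag{6}$$

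If $j<r$, then $q_{j+1}k_{j+1}\le Q(\nu)/3$ by (1) and (6). This value is also at most the number of trials, because $k_{j+1}\le k_j$. By Lemma 1(b), $U_{j+1}\ge q_{j+1}k_{j+1}$ with conditional probability at least $e^{-O(L)}$.

Multiplying these bounds and using (6) for $j=r$, we get $\mathbb EU_{r+1}\ge\lambda e^{-O(L)}$. This holds for every window, which proves (5).

If $L\ge2C_0$, apply (5) with $L/(2C_0)$ in place of $L$. With Lemma 2(b), it gives
$$N^*>c_0\Psi\big(\lambda,L/(2C_0)\big)\ge c_0n/(2C_0)^2.$$
If $L<2C_0$, then $n\le kL\lesssim\lambda$. Every job that meets its deadline uses at least $\Delta$ units of worker time, so
$$N^*\ge(1-\varepsilon)\lambda\Delta.\tag{7}$$
Thus $N^*\gtrsim n$ in this case too. ∎

The term $j=r$ of (4) equals $Lk^{1/r}$ and pays for a rare run of stragglers in every round. The term $j=1$ equals $k\,\ell^{(r-1)}(L)$ and pays for the typical number of stragglers. In the other terms, the first $r-j$ rounds are typical and the remaining ones are rare. Queueing, priorities and load-dependent replication can save only a constant factor over Algorithm 1.

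### B. Exact Number of Workers at High Arrival Rates

When $L\le\sqrt\lambda$, the first round uses almost all the workers, and we can find the leading constant.

**Theorem 2.** Let Assumption A hold, and let $X$ have no atoms. Put $s=d-r\Delta$ and
$$\kappa=\min_{0\le u<s}\frac{\Delta-u}{H(\Delta+s-u)}.$$
As $\varepsilon\to0$ with $\log(1/\varepsilon)\le\sqrt\lambda$,
$$N^*(\lambda,\varepsilon)=(\kappa+o(1))\,\lambda\log^{(r)}(1/\varepsilon).$$

*Proof.* Here $H$ is continuous on a neighborhood of $[0,d]$, and $H(\Delta)=0$. Since $s<\Delta$, the minimum is attained. In this proof, constants may also depend on a small $\eta>0$, which tends to $0$ last.

*Lower bound.* Take $s+\eta<\Delta$ and $D=d+\eta$ with $H(D)<\infty$. Put $t=\Delta+s+\eta$ and
$$\frac1{\kappa_\eta}=\max_{0\le u\le s+\eta}\frac{H(t-u)}{\Delta-u}.$$
Then $\kappa_\eta\to\kappa$ as $\eta\to0$.

Suppose that a job of age $\Delta$ holds replicas launched at ages $u_1,u_2,\dots$. Replicas launched after age $s+\eta$ cannot finish by age $t$. Given the history, the job is therefore unfinished at age $t$ with probability at least
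$$\exp\Big(-\sum_iH(t-u_i)\Big)\ge e^{-W/\kappa_\eta},\qquad W=\sum_i(\Delta-u_i).$$
The quantity $W$ is worker time that the job has already used. Its sum over the jobs arriving in $[0,T]$ is at most $N(T+\Delta)$. By Jensen's inequality, the expected number of these jobs that are unfinished at age $t$ is at least
$$\lambda T\exp\Big(-\frac{N(T+\Delta)}{\kappa_\eta\lambda T}\Big).\tag{8}$$

Let $T$ be a multiple of $\eta$, and split $[0,T]$ into windows of length $\eta$. For each window, let $U_j$ count its jobs that are unfinished $t+(j-1)\Delta$ time units after it starts. Let $p_j$ be the average of $\mathbb EU_j/(\lambda\eta)$ over the windows. Then $\lambda Tp_1$ is at least (8), and all jobs counted by $U_r$ have missed.

Lemma 3 with $\sigma=\Delta$ and Jensen's inequality give $\mathbb EU_{j+1}\ge\mathbb E\phi(U_j)$, where $\phi(z)=ze^{-NH(D)/z}$ and $\phi(0)=0$. The function $\phi$ is increasing and convex. Hence
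$$p_{j+1}\ge p_j\exp\Big(-\frac{NH(D)}{\lambda\eta\,p_j}\Big).$$
Letting $T\to\infty$, we obtain $P_{\rm miss}\ge e^{-z_r}$, where
$$z_1=\frac{N}{\kappa_\eta\lambda},\qquad z_{j+1}=z_j+\frac{\kappa_\eta H(D)}{\eta}\,z_1e^{z_j}.$$
If $P_{\rm miss}\le\varepsilon$, then $z_r\ge L\to\infty$. So $z_1\to\infty$ and $\log z_{j+1}\le(1+o(1))z_j$. It follows that $\log^{(r-1)}L\le(1+o(1))z_1$, which gives the lower bound.

*Upper bound.* Let $u$ attain $\kappa$, take $\eta<s-u$, and now put $t=\Delta+s-\eta$. Let $y_j=\log^{(r-j)}L$.

Change the first wave of Algorithm 1 as follows. Launch $m_0=\lceil\sqrt{y_1}\rceil$ replicas on arrival. Add $m_1=\lceil(y_1+1)/H(t-u)\rceil$ replicas at age $u$, and end the wave at age $t$. If $r\ge2$, waves $j=2,\dots,r$ have length $\tau=\Delta+\eta/(r-1)$ and use $\lceil(y_j+1)/H(\tau)\rceil$ replicas. The last wave ends by age $d$, and wave $j$ fails with probability at most $e^{-y_j-1}$.

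Consider again the unlimited system. At a fixed time, the number $Y$ of workers held by untagged jobs in their first wave is compound Poisson. Its jumps are $O(y_1)$, and
$$\mathbb EY\le\lambda\Big[m_0t+m_1\Big(\Delta-u+\int_\Delta^te^{-m_0H(v)}\,dv\Big)\Big]=\Big(\frac{\Delta-u}{H(t-u)}+o(1)\Big)\lambda y_1.$$
Its variance is $O(\lambda y_1^2)$. Bernstein's inequality gives $\mathbb P(Y>\mathbb EY+\eta\lambda y_1)\le e^{-\Omega(\lambda)}=o(\varepsilon)$.

For $j\ge2$, the number of untagged jobs in wave $j$ is Poisson with mean at most $\tau\lambda e^{-y_{j-1}}=\tau\lambda/y_j$. By Lemma 1(a) and (1), it is $O(\lambda/y_j+L)$ except with probability $o(\varepsilon)$. These jobs and the tagged job then need $O(\lambda+L^2)=o(\lambda y_1)$ workers.

So $\big((\Delta-u)/H(t-u)+\eta+o(1)\big)\lambda y_1$ workers give $P_{\rm miss}\le\varepsilon/e+o(\varepsilon)$. Let $\eta\to0$. ∎

For the shifted exponential law with rate $\mu$, the minimum is at $u=0$. In the regime of Theorem 2,
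$$N^*\sim\frac{\lambda\Delta}{\mu(d-r\Delta)}\,\log^{(r)}\frac1\varepsilon.$$
Each further $\Delta$ in the deadline adds one more logarithm.

## V. Deadline-Miss Probability

### A. Shifted Exponential and Pareto Type Service Times

**Corollary 1.** Let Assumption A hold, and let $\lambda=\lambda_0N^\gamma$ with fixed $\lambda_0\ge1$ and $0\le\gamma<1$. As $N\to\infty$, with constants that may also depend on $\lambda_0$ and $\gamma$,
$$-\log\varepsilon^*(N)\asymp\begin{cases}N^{r/(r+1)}(\log N)^{1/(r+1)},&\gamma<r/(r+1),\\[2pt]N^{1-\gamma/r},&\gamma\ge r/(r+1).\end{cases}$$

*Proof.* Let $L$ be a constant $A$ times the right side. In the first case, $k\asymp L/\log N$ for large $N$, so $Lk^{1/r}\asymp A^{1+1/r}N$. In the second case, (1) puts $Lk^{1/r}/N$ between $A\lambda_0^{1/r}$ and $A(\lambda_0+A)^{1/r}$. In both cases, the terms of (4) with $j<r$ are $O(k\log N)=o(N)$. For large $N$, we therefore have $N^*(\lambda,e^{-L})\le N$ if $A$ is small, and $N^*(\lambda,e^{-L})>N$ if $A$ is large. ∎

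A job alone in the system could achieve miss probability $e^{-NH(d)}$. Any fixed positive arrival rate rules out exponential decay, under every policy. The power of $N$ in the exponent is $1/2,\,2/3,\,3/4,\dots$ as the deadline passes $\Delta,\,2\Delta,\,3\Delta,\dots$.

### B. Weibull and Gamma Type Service Times

Under Assumption B there is no hard limit on the number of rounds. For $a>1$, however, young replicas rarely finish, so moving workers still has a cost. Define
$$R_N=\Gamma(a+1)\,b\,d^a\,\frac{N}{(\log N)^{a-1}}.$$

The next policy has parameters $\delta\in(0,1/2)$ and an integer $J\ge2$. It shifts workers toward the batches of jobs that shrink slowly.

> **Algorithm 2: Weighted Cohort Replication**
>
> 1. Cut time into epochs of length $\eta=d/(J+1)$. The jobs arriving in one epoch form a *cohort*, which is active during the next $J$ epochs. The active cohorts have shares $p_i$ that sum to one. Start with $J$ empty cohorts of share $1/J$.
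> 2. At the start of each epoch, cancel all replicas. Let $U_i(t)$ be the number of unfinished jobs of cohort $i$ at time $t$ into the epoch. Keep $\lfloor p_iN/U_i(t)\rfloor$ replicas of each such job. When a job finishes, cancel its replicas and top up the others.
> 3. At the end of the epoch, set $g_i=0$ if $U_i(\eta)=0$. Otherwise set
> $$v_i=\delta+\frac{\log\big(U_i(0)/U_i(\eta)\big)}{\eta\log N},\qquad g_i=v_i^{1-a}.$$
> 4. With $\bar g=\sum_ip_ig_i$, replace each $p_i$ by
> $$\Big(1-\frac1J\Big)\,p_i\,\frac{1+\delta^ag_i}{1+\delta^a\bar g}.$$
> Retire the oldest cohort, and give the new cohort all of the unassigned share.

Every job's service ends within time $d$ of its arrival. A new cohort gets a share of at least $1/J$, and $0\le\delta^ag_i\le\delta$. Hence every share is at least $p_{\min}=(4J)^{-1}(1+\delta)^{-J}$.

The *accumulated hazard* of a set of replicas is the time integral of the sum of $h(\text{age})$ over those that are running. It is the compensator of their number of completions.

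**Lemma 4.** Fix $\delta$ and $\eta$ such that $h(u)\ge(1-\delta)ab\,u^{a-1}$ on $(0,\eta]$. For all large $N$, a cohort with $U_i(0)\le\delta p_iN$ accumulates, during the epoch, a hazard of at least
$$(1-\delta)^{a+3}\,\eta\,p_ig_i\,R_N/d^a.$$

*Proof.* Drop the index $i$. We may assume that $U(\eta)\ge1$. Let $M$ be the measure on $[0,\infty)$ with $M([0,u])=ab\,u^{a-1}$. For $a=1$, it is an atom of mass $b$ at $0$.

For $0\le u\le t$, each job that is unfinished at time $t$ holds $\lfloor pN/U(t-u)\rfloor\ge(1-\delta)pN/U(t-u)$ replicas of age at least $u$. So the accumulated hazard is at least
$$(1-\delta)^2pN\int_{[0,\delta\eta]}\int_u^\eta\frac{U(t)}{U(t-u)}\,dt\;M(du).\tag{9}$$
Since $U$ is nonincreasing,
$$\int_u^\eta\log\frac{U(t-u)}{U(t)}\,dt=\int_0^u\log U-\int_{\eta-u}^\eta\log U\le u\,\eta\,v\log N.$$
By Jensen's inequality, the inner integral in (9) is at least $(1-\delta)\eta\,e^{-\rho u}$, where $\rho=v\log N/(1-\delta)$.

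Finally, $\int_{[0,\infty)}e^{-\rho u}M(du)=b\,\Gamma(a+1)\rho^{1-a}$. Since $\rho\delta\eta\ge\delta^2\eta\log N\to\infty$, the range $[0,\delta\eta]$ carries at least a fraction $1-\delta$ of this integral for large $N$. Substituting into (9) gives the claim. ∎

We also use the Girsanov theorem for point processes [16, Ch. VI] in the following form. Consider finitely many counting processes on a bounded interval, with bounded predictable intensities and no common jumps. Let one of them have final count $S$ and final compensator $\Lambda$. For $0\le z\le1$, with $0^0=1$,
$$\mathbb E\big[z^Se^{(1-z)\Lambda}\big]=1.\tag{10}$$
Under the measure with this density, the intensity of that process is multiplied by $z$, and the other intensities are unchanged.

**Theorem 3.** Under Assumption B, if $N\to\infty$ and $1\le\lambda=o(R_N)$, then
$$-\log\varepsilon^*(N)=(1+o(1))\,\Gamma(a+1)\,b\,d^a\,\frac{N}{(\log N)^{a-1}}.$$
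For small $\delta$ and large $J$, Algorithm 2 comes arbitrarily close to this constant.

*Proof.* *Lower bound on the miss probability.* Fix a policy and an arrival window of any fixed length $\eta>0$. Measure time from its start, and put $D=d+\eta$ and $K=\lceil N/(\log N)^{a+1}\rceil$. The window contains at least $K$ arrivals with probability at least $e^{-\eta}(\eta/K)^K=e^{-o(R_N)}$. Condition on the history before the window and on such an arrival sequence. Mark the first $K$ jobs of the window.

Give the marked jobs independent exponential clocks, started at time $0$, with rate
$$\rho=D^{-1}\log(K/\log N)\sim D^{-1}\log N.$$
The clocks do not affect the system, and we add them to the history as they ring. Call a marked job *protected* until its clock rings. Let $\Lambda$ be the hazard accumulated in $[0,D]$ by replicas of currently protected jobs. Let $G$ be the event that no such replica finishes in $[0,D]$.

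By (10) with $z=0$, the variable $\mathbf 1_Ge^\Lambda$ is the density of a probability measure $\tilde{\mathbb P}$. Under this measure the clocks keep their intensities, so they behave as independent exponential clocks up to time $D$.

Fix a worker and a time $t\le D$. Let $V$ be the age of its replica if that replica belongs to a protected job, and let $V=0$ otherwise. If $V>u$, then the worker was serving a protected job at time $t-u$, and that job's clock did not ring in $(t-u,t]$. Therefore $\tilde{\mathbb P}(V>u)\le e^{-\rho u}$.

Put $\bar h(u)=\sup\{h(w):0<w\le\min(u,D)\}$. This function is bounded and nondecreasing, and $\bar h(u)\sim ab\,u^{a-1}$ as $u\to0$. Summing over workers and integrating over $t$, we obtain
$$\tilde{\mathbb E}\Lambda\le ND\int_0^\infty\rho e^{-\rho u}\,\bar h(u)\,du=(1+o(1))\,(D/d)^aR_N.$$

Let $G'$ be the event that some clock has not rung by time $D$. Since $Ke^{-\rho D}=\log N$, we have $\tilde{\mathbb P}(G')\ge1-1/N$. On $G\cap G'$, a marked job misses. By Jensen's inequality,
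$$\mathbb P(G\cap G')=\tilde{\mathbb E}\big[e^{-\Lambda}\mathbf 1_{G'}\big]\ge\tilde{\mathbb P}(G')\exp\big(-\tilde{\mathbb E}\Lambda/\tilde{\mathbb P}(G')\big).$$
These bounds are uniform over windows and policies. Multiply by the probability of the burst, and divide by $\lambda\eta=e^{o(R_N)}$. This gives $-\log\varepsilon^*(N)\le(1+o(1))(D/d)^aR_N$. Now let $\eta\to0$.

*Upper bound on the miss probability.* Use Algorithm 2. Fix $\delta$, and then take $J$ large enough for Lemma 4 and for (11) below. Since $R_N=O(N)$, we can fix $\zeta>0$ such that $\zeta R_N\le\delta p_{\min}N$ and $\zeta\log(1/\delta)\le\delta$.

Tag a job and consider the $J$ epochs in which its cohort is active. Let $Z$ be the total number of jobs in all cohorts that are active in any of these epochs. Then $Z-1$ is Poisson with mean at most $2\lambda d=o(R_N)$. By the Chernoff bound, $\mathbb P(Z>\zeta R_N)\le e^{-R_N}$ for large $N$.

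Suppose that $Z\le\zeta R_N$ and that the tagged job misses. Let $v_j^*$ and $g_j^*$ be the values of its cohort in the $j$-th of these epochs, and let $\bar g_j$ be the corresponding average. The cohort starts with at most $N$ jobs and never empties, so $\eta\sum_j(v_j^*-\delta)\le1$. Since $v^{1-a}$ is convex and nonincreasing,
$$\sum_{j=1}^Jg_j^*\ge J\Big(\delta+\frac1{J\eta}\Big)^{1-a}.$$
The share of this cohort starts at $1/J$ or more, and is at most $1$ after $J$ updates. Hence
$$1\ge\frac1{4J}\prod_{j=1}^J\frac{1+\delta^ag_j^*}{1+\delta^a\bar g_j}.$$
Take logarithms and use $(1-\delta)y\le\log(1+y)\le y$ on $[0,\delta]$. For large $J$,
$$\eta\sum_{j=1}^J\bar g_j\ge(1-\delta)J\eta\Big(\delta+\frac1{J\eta}\Big)^{1-a}-\frac{\eta\log(4J)}{\delta^a}\ge(1-O(\delta))\,d^a,\tag{11}$$
because $J\eta\to d$ and $\eta\log J\to0$.

Let $\Lambda$ be the hazard accumulated by all replicas in these epochs, and let $S\le Z$ be the number of completions. Summing Lemma 4 over cohorts and epochs and using (11), we get $\Lambda\ge(1-O(\delta))R_N$. On the event under consideration, therefore,
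$$\delta^Se^{(1-\delta)\Lambda}\ge e^{(1-O(\delta))R_N}.$$
By (10) and Markov's inequality, this event has probability at most $e^{-(1-O(\delta))R_N}$. Thus $P_{\rm miss}\le e^{-R_N}+e^{-(1-O(\delta))R_N}$ for large $N$. Let $\delta\to0$. ∎

For gamma service times, the exponent is $(\mu d)^aN/(\log N)^{a-1}$. For $a=1$ this is $\mu dN$, the familiar value for a single server of rate $N\mu$. Under Assumption B, even the leading constant depends only on the behavior of the service law near zero.

## VI. Comparison of Redundancy Schemes

### A. Fixed Replication Groups

In the system of [1], an arriving job takes one of $c$ groups of $m$ workers, and is blocked if all groups are busy. With blocking probability $P_b$,
$$P_{\rm miss}=P_b+(1-P_b)e^{-mH(d)}.$$

**Lemma 5.** Under Assumption A, fixed groups achieve $P_{\rm miss}\le\varepsilon\le1/e$ only if $mc\gtrsim kL$.

*Proof.* We need $m\ge L/H(d)$ and $P_b\le\varepsilon$. The offered load is at least $\lambda\Delta$, so Erlang's formula gives
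$$e^L\le\frac1{P_b}\le\sum_{i=0}^c\Big(\frac c{\lambda\Delta}\Big)^i\le\Big(1+\frac c{\lambda\Delta}\Big)^c.$$
If $c\le L$, this implies $c\ge Q(\lambda\Delta)\gtrsim k$. If $c>L$, note that $c\ge(1-\varepsilon)\lambda\Delta$ as in (7). Then $c\gtrsim\lambda+L\ge k$. ∎

The quantity $kL$ is the value of (4) for $r=1$. For $r\ge2$, we have $N^*/(kL)\lesssim\ell(L)/L+k^{-1/2}$. This tends to $0$ as $\varepsilon\to0$, because $k\ge L/\log(1+L)$. Once $r\ge2$, no choice of a fixed replication factor stays within a constant factor of the optimum.

### B. Coding Across Jobs

Suppose that all jobs apply the same linear map to their own inputs, and that a worker can process any linear combination of inputs in time $X$. Coding in this way is a known technique [17], [18], and lies outside the policies of Section II.

**Lemma 6.** Under Assumption A, coding across linear jobs achieves $P_{\rm miss}\le\varepsilon$ with $O(\lambda+L)$ workers.

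*Proof.* Put $\eta=(d-\Delta)/2$ and $p=\mathbb P(X\le d-\eta)>0$. At the end of each window of length $\eta$, encode its inputs with a Vandermonde matrix on a pool of $w$ workers, and hold the pool for time $d-\eta$. It suffices to have $\lceil d/\eta\rceil$ pools.

Decoding succeeds when there are at least as many results as inputs. A tagged job thus misses only if $S\le Z$, where $S$ is binomial with parameters $(w,p)$ and $Z$ is an independent Poisson variable of mean $\lambda\eta$. This has probability at most
$$\mathbb Ee^{Z-S}\le\exp\big((e-1)\lambda\eta-(1-1/e)pw\big),$$
which is at most $\varepsilon$ for some $w=O(\lambda+L)$. ∎

By Theorem 1, $N^*\gtrsim\lambda\,\ell^{(r-1)}(L)+Lk^{1/r}$. Hence $N^*/(\lambda+L)\to\infty$ as $\varepsilon\to0$, uniformly in $\lambda$. No adaptive replication policy stays within a constant factor of this non-adaptive code.

## VII. Conclusion and Future Directions

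We have bounded what any replication policy can do against a deadline when arrivals are Poisson, replica times are independent and cancellation is free. Under Assumption A, the number of minimum service times that fit in the deadline sets the order of the required workers, and timed waves of replicas attain it. Under Assumption B and light load, the hazard rate near zero sets the exact asymptotic exponent. Three problems remain open.

*1) Remaining constants and boundary deadlines.* We do not determine the leading constant in Corollary 1. The constants of Theorem 1 are not optimized, and are not uniform as $r$ grows or as $d$ approaches a multiple of $\Delta$. The multiples themselves are excluded.

*2) Dependent replicas and cancellation delays.* A random job size shared by all replicas, or a delay in freeing cancelled workers, may change the number of useful rounds.

*3) Other arrival processes.* Poisson arrivals enter Theorem 1 through the burst size $Q$. It would be useful to know the corresponding law for shaped traffic and for traffic with heavier bursts.
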